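# When Is a Larger Sample Ratio Better? Exact Limits of the Utility-Privacy Pareto Front in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differentially private federated learning (DPFL) with $K$ clients is tuned through a noise level $\sigma$, a number of rounds $T$ and a sample ratio $q$. Gu et al. derived the Pareto solutions $k\sigma^2T=qK$, on which all sample ratios are equally good. Their analysis uses an approximate formula for privacy leakage. We use the exact $(\epsilon,\delta)$ guarantee and determine how far client sampling can improve the front. First, no participation scheme with ratio $q\ge q^*$ beats full participation, where $q^*\sim2\delta\ln(1/\delta)$ for fixed $\epsilon$. The threshold $q^*$ is explicit and exact. Second, for Poisson sampling and small $\delta$, a larger ratio is strictly better for every $T$ up to $\epsilon=(2+2\sqrt2-o(1))\ln(1/\delta)$, apart from vanishing ranges of $\epsilon$ and $qT$. A counterexample with two rounds shows that the constant $2+2\sqrt2$ is optimal. We also give a closed-form sufficient condition for this ordering that holds for all $T$ and $\delta$. To our knowledge, the ordering had been proved only for a single round.

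## I. Introduction

Federated learning lets clients train a shared model while their data stay local. The shared model can still reveal those data, so DPFL clips the updates and adds Gaussian noise. The designer must then balance utility against privacy within a limited number of rounds.

Gu et al. [1] posed this as a constrained bi-objective problem and included the sample ratio among the decision variables. Their objectives reduce to
$$f_1=\frac1T+k\frac{\sigma^2}{qK},\qquad f_2=\frac{\sqrt{qT}}{\sigma},$$
where $k$ is a constant. Both depend on $(\sigma,q)$ only through $\sigma^2/q$. They conclude that any fixed $q$ reaches the whole Pareto front.

The exact leakage does not have this invariance, which raises two questions. Can a well-chosen ratio, or a better way of sampling, improve the front? And among the points that [1] treats as tied, which is best?

Numerical evidence favors larger ratios. However, the proofs that we know cover only a single round, the limit of infinitely many rounds, or the limits of zero and infinite noise. The obstacle is that the composed privacy curve has no closed form. We avoid computing it. The optimal attack has a convex acceptance region, and Ehrhard's inequality controls such regions in every dimension $T$.

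Our contributions are as follows.

- **A lower bound for all participation schemes.** Full participation is optimal among all schemes with ratio $q\ge q^*$. For every smaller ratio, some scheme beats it (Theorem 1).
- **An explicit ordering of sample ratios.** Under a closed-form condition on $q$, $\epsilon$ and the noise, a larger Poisson ratio is strictly better for every $T$ (Theorem 2).
- **The sharp range of this ordering.** For small $\delta$, the ordering extends to $q=1$ when $\epsilon/\ln(1/\delta)$ stays below $2+2\sqrt2$. It fails above that constant (Theorems 3 and 4).

**Table I: Notation**

| Notation | Meaning |
|---|---|
| $c$ | clipping norm |
| $\nu=\sigma/\sqrt{qK}$ | noise in the averaged update |
| $a=c/(\sigma\sqrt{qK})$ | inverse noise multiplier, so that $qa=c/(K\nu)$ |
| $B\in\{0,1\}^T$, $N=\sum_tB_t$ | one client's participation pattern and count |
| $\Lambda$ | $\ln(1/\delta)$ |
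| $\phi,\Phi,\bar\Phi$ | standard normal density, distribution function and tail |
| $Z$ | standard Gaussian vector in $\mathbb R^T$ |
| $\mathbf 1_j$ | vector of $j$ ones followed by zeros |
| $\zeta(x)$ | $\ln(1+e^x)$ |

## II. Related Work

### A. Sampling in Private Learning

The leakage formula of [1] comes from the moments accountant [2], which was brought to federated learning in [3]. Sander et al. [4] observed that, at high noise, leakage depends mainly on $qa\sqrt T$.

The closest work is by Räisä, Jälkö and Honkela [5]. They proved that the required effective noise $1/(qa)$ becomes independent of $q$ as $T\to\infty$, and observed numerically that it decreases in $q$ for finite $T$. For $T=1$ they reduced monotonicity to a conjecture, which Kalinin [6] proved.

Dong and Özgür [7] compare schemes at a fixed participation rate. They show that balanced participation is optimal in the limits of zero and infinite noise, and that it matches full participation in the latter limit. Miranda-Pascual et al. [8] give further evidence that sampling harms the trade-off.

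### B. Differential Privacy

Write $H_\epsilon(P\|Q)=\sup_A\{P(A)-e^\epsilon Q(A)\}$. A mechanism is $(\epsilon,\delta)$-differentially private if $H_\epsilon\le\delta$ in both directions for the outputs on all adjacent inputs. For $\mathcal N(\mu,1)$ and $\mathcal N(0,1)$, both directions equal [9]
$$\bar\Phi(\epsilon/\mu-\mu/2)-e^\epsilon\bar\Phi(\epsilon/\mu+\mu/2).\tag{1}$$

Reducing sampled Gaussian mechanisms to one pair of distributions is standard [10], [11]. Lebeda et al. [12] conjectured that, for Poisson sampling, one direction always dominates under composition. We need this fact and prove it in Lemma 2, without claiming priority for it.

### C. Gaussian and Binomial Inequalities

We use three classical facts.

**(F1) Ehrhard's inequality [13].** For nonempty convex sets $C_0,C_1$ and $\theta\in(0,1)$,
$$\Phi^{-1}\Pr[Z\in\theta C_0+(1-\theta)C_1]\ge\theta\,\Phi^{-1}\Pr[Z\in C_0]+(1-\theta)\,\Phi^{-1}\Pr[Z\in C_1].$$
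Hence, for a convex function $S$, the map $(v,t)\mapsto\Phi^{-1}\Pr[S(Z+v)\le t]$ is concave. This consequence is used, for example, in [14].

**(F2) Neyman–Pearson lemma.** If $0<\Pr[Z\in A]<1$, then $v\mapsto\Phi^{-1}\Pr[Z+v\in A]$ is 1-Lipschitz.

**(F3) Binomial median [15].** $\Pr[\mathrm{Bin}(T,p)\ge\lfloor pT\rfloor]\ge1/2$.

## III. Bi-Objective Optimization in DPFL with Exact Leakage

### A. Setting and Threat Model

A *participation scheme with ratio $q$* is any law of $B\in\{0,1\}^T$ with $\mathbb EN=qT>0$. Each client $i$ draws its own pattern $B_i$ independently. In *Poisson sampling*, the coordinates of $B$ are independent Bernoulli($q$) variables.

In round $t$, client $i$ computes an update $\Delta_i^t$ from its data, the current model and fresh randomness. The update is clipped to norm at most $c$. The model becomes
$$w^{t+1}=w^t+\frac1{qK}\Big(\sum_iB_{i,t}\Delta_i^t+n^t\Big),\qquad n^t\sim\mathcal N(0,qK\sigma^2I).$$
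This is the update of [1] when exactly $qK$ clients take part. As in [2], [3], we keep the total noise and the normalization fixed when the cohort size varies.

The adversary sees all global models but not the patterns. Two inputs are adjacent if one is obtained by replacing a client's updates with zero. Privacy must hold for all client losses.

### B. Privacy Leakage, Utility Loss, and Training Efficiency

**Privacy leakage.** For a given $\delta$, the leakage is the least $\epsilon$ for which the sequence of models is $(\epsilon,\delta)$-private. We take $\epsilon>0$ throughout.

**Utility loss.** We keep the objective of [1], which is $f_1=1/T+k\nu^2$. Our comparisons are at fixed $T$, so they apply to any objective that depends only on $(T,\nu)$ and increases with $\nu$.

**Training efficiency.** We keep the constraint $T\le T_{\max}$.

### C. Constrained Bi-Objective Optimization

The Pareto front is traced by minimizing $f_1$ subject to $(\epsilon,\delta)$-privacy and $T\le T_{\max}$. For Poisson sampling and fixed $(\epsilon,\delta,T)$, let $\nu^*(q)$ be the least $\nu$ that gives privacy. The formulas of [1] make $\nu^*$ constant in $q$. We study its actual behavior.

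## IV. Theoretical Analysis

We first reduce privacy to a single divergence. We then prove the lower bound, the two monotonicity theorems and the counterexample.

### A. Simplified Formulation

Let $P$ be the law of $Z+aB$ and $Q$ the law of $Z$. Put $H=H_\epsilon(P\|Q)$ and $S=\ln(dP/dQ)$.

**Lemma 1.** *The training process is $(\epsilon,\delta)$-private if and only if $H_\epsilon(P\|Q)\le\delta$ and $H_\epsilon(Q\|P)\le\delta$.*

*Proof.* For necessity, give the target client a linear loss whose update has norm $c$, and give the others zero loss. After rescaling, the model increments along the target's direction have law $P$ or $Q$.

For sufficiency, let $Y$ have law $P$ or $Q$. In round $t$, compute the target's update $cv$ at the current model, where $\|v\|\le1$. With fresh standard Gaussian noise $Z'$, form $Y_tv+(I-vv^\top)^{1/2}Z'$. Given $B$ and the past, this has law $\mathcal N(aB_tv,I)$ under $P$ and $\mathcal N(0,I)$ under $Q$. Rescale it and add the other clients' simulated contributions. This produces the two transcripts by one post-processing of $Y$. ∎

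**Lemma 2.** *For every participation scheme:*

*(a) Under $Q$ we can write $S=\psi(\xi)$, where $\xi\sim\mathcal N(0,1)$ and $\psi$ is convex and strictly increasing with $\psi(0)\le0$. The $Q$-density of $S$ is positive and nonincreasing on $[0,\infty)$.*

*(b) $H_\epsilon(Q\|P)\le H_\epsilon(P\|Q)$. Thus privacy is equivalent to $H\le\delta$.*

*Proof.* (a) The function $S(y)=\ln\mathbb E\,e^{a\langle B,y\rangle-a^2N/2}$ is convex, analytic and nonconstant. Its law therefore has no atoms. By (F1), $\chi(t)=\Phi^{-1}Q(S\le t)$ is a concave increasing bijection from $(\inf S,\infty)$ to $\mathbb R$.

Take $\psi=\chi^{-1}$ and $\xi=\chi(S)$. Jensen's inequality gives $\psi(0)\le\mathbb E_QS\le0$. The density of $S$ is $\phi(\chi)\chi'$. Both factors are positive and nonincreasing on $[0,\infty)$, since $\chi\ge0$ there.

(b) Under $P$, the variable $\xi$ has density $p=e^\psi\phi$. Let $F$ be its distribution function. We first show that $\Phi^{-1}\circ F$ is 1-Lipschitz, which is a one-dimensional case of Caffarelli's contraction theorem [16].

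Fix $x$. A supporting line of $\psi$ at $x$, with slope $b$, gives $p(z)\ge C\phi(z-b)$ for all $z$, with equality at $z=x$. Integration gives $C\le1$, and $F(x)=C\Phi(x-b)+(1-C)\theta$ for some $\theta\in[0,1]$. The function $\phi\circ\Phi^{-1}$ is concave and nonnegative, so
$$\phi(\Phi^{-1}F(x))\ge C\phi(x-b)=p(x).$$
Therefore $m(x)=x-\Phi^{-1}F(x)$ is nondecreasing.

If $H_\epsilon(Q\|P)>0$, it is attained on an event $\{\xi\le x\}$. It then equals $1-e_1-e^\epsilon e_2$, where $e_1=\bar\Phi(x)$ and $e_2=F(x)$.

- If $e_1\le e_2$, the event $\{\xi>x\}$ gives $H\ge1-e_2-e^\epsilon e_1\ge1-e_1-e^\epsilon e_2$.
- If $e_1>e_2$, put $x'=m(x)-x$. Then $\bar\Phi(x')=e_2$, so $x'>x$ and $F(x')\le\Phi(x'-m(x))=e_1$. The event $\{\xi>x'\}$ gives $H\ge1-e_1-e^\epsilon e_2$. ∎

For Poisson sampling with $q<1$, we have $S(y)=\sum_th(y_t)$, where
$$h(s)=\ln\big(1-q+qe^{as-a^2/2}\big)=\ln(1-q)+\zeta\big(\beta+a(s-a)\big),\qquad\beta=\frac{a^2}2+\ln\frac q{1-q}.\tag{2}$$
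Define
$$A=\{S>\epsilon\},\qquad\gamma(v)=\Pr[Z+v\in A],\qquad G(x)=\mathbb E\,\gamma(x,aB_2,\dots,aB_T).$$

**Lemma 3.** *For Poisson sampling with $0<q<1$, the function $H(q,a)$ is continuously differentiable, $\partial_aH>0$, and*
$$D:=a\,\partial_aH-q\,\partial_qH=qT\big[aG'(a)-G(a)+G(0)\big]=qT\int_0^axG''(x)\,dx.\tag{3}$$
*At fixed $\nu$, we have $dH/dq=-D/q$. If $1-(1-q)^T>\delta$, then $H(q,a)=\delta$ has a unique solution $a(q)$, and $d\nu^*/dq$ has the sign of $-D$ at that solution.*

*Proof.* We have $H=\int(dP-e^\epsilon dQ)_+$, and $\{S=\epsilon\}$ is a null set. By dominated convergence, the derivatives of $H$ are those of $P(A)=\mathbb E\gamma(aB)$ with $A$ held fixed. Symmetry gives $\partial_aH=qTG'(a)$ and $\partial_qH=T(G(a)-G(0))$. This proves (3).

Given the other coordinates, $A$ is the event that the first coordinate exceeds a threshold $s_*\in[-\infty,\infty)$. Hence
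$$G(x)=\mathbb E\,\bar\Phi(s_*-x).\tag{4}$$
The threshold is finite with positive probability, so $G'>0$.

As $a$ runs from $0$ to $\infty$, $H$ increases from $0$ to $1-(1-q)^T$. The remaining claims follow from $\nu=c/(Kqa)$ and implicit differentiation. ∎

### B. A Lower Bound for All Participation Schemes

Let $\mu$ be the value at which (1) equals $\delta$, and put $y=\epsilon/\mu-\mu/2$. In this subsection we assume $y>0$. This is the mild condition $\delta<\frac12-e^\epsilon\bar\Phi(\sqrt{2\epsilon})$. Define
$$g(r)=\Phi(r-y)-\Phi(-y)-r\phi(y).$$
Its derivative is positive on $(0,2y)$ and negative outside $[0,2y]$, and $g(r)\to-\infty$ as $r\to\infty$. So $g$ has a unique positive zero $r^*$. It is positive for $r<0$, nonnegative on $[0,r^*]$ and negative beyond. Set
$$q^*=\frac{\mu}{\mu+r^*}.$$

**Theorem 1 (Optimality of full participation).**

*(a) For every $T$, every $(\epsilon,\delta)$-private scheme with ratio $q\ge q^*$ satisfies $\nu\ge c\sqrt T/(K\mu)$. Equality is attained at $q=1$. The inequality is strict for Poisson sampling with $q<1$.*

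*(b) For every $q<q^*$ and all sufficiently large $T$, some $(\epsilon,\delta)$-private scheme with ratio $q$ has $\nu<c\sqrt T/(K\mu)$.*

*Proof.* (a) The claimed bound is $qa\sqrt T\le\mu$. At $q=1$, equality is attained by (1).

Suppose that $qa\sqrt T\ge\mu$. The variable $M=\mu N/(qT)$ has mean $\mu$. It satisfies $M\le aN/\sqrt T$ and $M-\mu\le\mu/q-\mu\le r^*$. Let $W$ be the event that the coordinates sum to more than $\sqrt T(y+\mu)$. Then $Q(W)=\bar\Phi(y+\mu)$, and
$$P(W)=\mathbb E\,\Phi\big(aN/\sqrt T-\mu-y\big)\ge\mathbb E\,\Phi(M-\mu-y)=\Phi(-y)+\mathbb E\,g(M-\mu)\ge\Phi(-y).$$
Thus $H\ge\delta$. The first inequality is strict if $qa\sqrt T>\mu$, and the second is strict if $\Pr[N=0]>0$. In either case privacy fails.

(b) Put $a=\mu/(q\sqrt T)$ and take $0<\theta<q$. With probability $\theta$, let the client join every round. Otherwise, let it use Poisson sampling with ratio $p=(q-\theta)/(1-\theta)$. The overall ratio is $q$.

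Let $X,X'$ be independent Bernoulli($p$) variables. The $\chi^2$-divergence of $(1-p)\mathcal N(0,1)+p\mathcal N(a,1)$ from $\mathcal N(pa,1)$ is
$$\mathbb E\,e^{a^2(X-p)(X'-p)}-1=O(a^4)=O(T^{-2}).$$
So the total variation distance between their $T$-fold products tends to zero. After this replacement, the coordinate sum is a sufficient statistic. Hence, as $T\to\infty$,
$$H\to H(\theta):=H_\epsilon\big((1-\theta)\mathcal N(\mu p/q,1)+\theta\mathcal N(\mu/q,1)\,\big\|\,\mathcal N(0,1)\big).$$
We have $H(0)=\delta$, with optimal event $(y+\mu,\infty)$. Differentiating with this event fixed, as in Lemma 3, gives $H'(0+)=g(\mu/q-\mu)<0$.

Thus $H<\delta$ for small $\theta$ and large $T$. By continuity and Lemma 2(b), we can increase $a$ slightly and keep privacy. ∎

**Remark 1.** Over all schemes with $q\ge q^*$, the exact Pareto front is therefore
$$f_1^*(\epsilon)=\min_{1\le T\le T_{\max}}\Big(\frac1T+\frac{kc^2T}{K^2\mu^2}\Big).$$
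An interior minimizer over real $T$ satisfies $k\sigma^2T=K$. So the rule of [1] survives at $q=1$, while Poisson sampling with $q^*\le q<1$ never reaches the front.

For fixed $\epsilon$ and $\delta\to0$, Mills' ratio gives $\delta\sim\mu\phi(y)/y^2$ and $y^2\sim2\Lambda$. Also $r^*\sim1/\phi(y)$. Hence $q^*\sim2\delta\ln(1/\delta)$.

### C. Pareto Optimal Solutions with a Constrained Sample Ratio

Full participation is often unavailable, so we now compare partial ratios with each other. From here on, sampling is Poisson.

**Theorem 2 (Explicit condition).** *If*
$$\frac q{1-q}\,e^{a^2/2}\le\frac{\min\{\epsilon,1\}}4,\tag{5}$$
*then $D>0$ for every $T\ge1$. If two configurations with the same $T$ and $\sigma^2/q$ both satisfy (5), the one with the larger $q$ has strictly smaller $H$.*

*Proof.* Let $w(s)=\zeta'(\beta+a(s-a))$. Then
$$h'=aw,\qquad e^{-h}=\frac{1-w}{1-q},\qquad w'=aw(1-w).$$
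Put $w_1=\min\{1/2,\,1-e^{-\epsilon}\}$, and define $s_1$ by $w(s_1)=w_1$. On $(-\infty,s_1]$, we have $h\le\epsilon$ and $w'$ is strictly increasing.

Let $\omega=w'\,\mathbf 1_{(-\infty,s_1]}$, and let $\bar s<s_1$ be the mean of the density $\omega/w_1$. A change of variables gives
$$\beta+a(\bar s-a)=\frac1{w_1}\int_0^{w_1}\ln\frac v{1-v}\,dv.$$
If $\epsilon\ge\ln2$, the right side equals $-\ln4$. If $\epsilon<\ln2$, it is at least $\ln w_1-1\ge\ln(\epsilon/4)$, because $w_1\ge\epsilon/(2\ln2)$. The left side of (5) is $e^\beta$, so (5) implies $\bar s\ge a$.

By (3), it suffices to show that $G''>0$ on $[0,a]$. For $T=1$ this follows from (4), since $s_*\ge s_1>a$.

For $T\ge2$, let $f$ be the $Q$-density of $\sum_{t\ge2}h(y_t)$. The $P$-density of this sum at $r$ is $e^rf(r)$. So on the real line $s_*$ has density $\rho(s)w'(s)$, where
$$\rho(s)=\frac{e^\epsilon}{1-q}\,f(\epsilon-h(s)).$$
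By Lemma 2(a) for $T-1$ rounds, $\rho$ is positive and nondecreasing on $(-\infty,s_1]$. Fix $x\le a$. Differentiating (4) and dropping the nonnegative contribution of $s>s_1$, we get
$$G''(x)\ge\int(s-x)\phi(s-x)\rho(s)\omega(s)\,ds\ge\rho(x)\int_0^\infty t\phi(t)\big[\omega(x+t)-\omega(x-t)\big]dt.$$
The bracket is positive for $0<t<s_1-x$ and negative for $t>s_1-x$. Since $\phi$ decreases on $(0,\infty)$, the last integral is strictly greater than
$$\phi(s_1-x)\int_0^\infty t\big[\omega(x+t)-\omega(x-t)\big]dt=\phi(s_1-x)\,w_1(\bar s-x)\ge0.$$

For the final claim, hold $qa$ fixed. Then $d\beta/dq$ has the sign of $q^2/(1-q)-(qa)^2$, which increases with $q$. So (5) holds on the whole segment between the two configurations, and Lemma 3 applies. ∎

Condition (5) requires $q<1/5$. For small $\delta$, the next theorem removes this restriction.

**Theorem 3 (Monotonicity below the critical budget).** *For every $\kappa\in(0,\,2+2\sqrt2)$ there is $\delta_0>0$ with the following property. If $\delta\le\delta_0$ and $1/\Lambda\le\epsilon\le\kappa\Lambda$, then for every $T\ge1$ the function $\nu^*$ is strictly decreasing on $[\delta\Lambda^3/T,\,1]$.*

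Some lower limit on $q$ is necessary, because no noise is needed when $qT\le\delta$.

The idea is to condition on the participation count. Counts at which the attack succeeds with probability at most $1/2$ contribute positively to $D$. We show that the remaining counts are too rare to cancel them.

*Proof.* Suppose the theorem fails. By Lemma 3 and continuity at $q=1$, there is a sequence of admissible parameters with $\delta\to0$, $q<1$, $H=\delta$ and $D\le0$. Asymptotic notation refers to this sequence, and we pass to subsequences freely.

**Step 1: Conditioning on the count.** The function $u=\Phi^{-1}\circ\gamma$ is smooth, symmetric and strictly increasing in each coordinate. It is convex by (F1) and 1-Lipschitz by (F2). Put $u_j=u(a\mathbf 1_j)$. The first $j+1$ partial derivatives of $u$ at $a\mathbf 1_{j+1}$ are equal, so
$$0<u_{j+1}-u_j\le a\,\partial_1u(a\mathbf 1_{j+1})\le\frac a{\sqrt{j+1}}.\tag{6}$$
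Let $b_j=\Pr[\mathrm{Bin}(T-1,q)=j]$. By (3) and (6),
$$\frac D{qT}\ge\sum_{j=0}^{T-1}b_jd_j,\qquad d_j=\int_{u_j}^{u_{j+1}}\big(\phi(u_{j+1})-\phi(v)\big)dv.\tag{7}$$
We have $d_j>0$ whenever $u_{j+1}\le0$. Since $D\le0$, the index $J=\min\{j:u_j>0\}$ exists.

**Step 2: The count $J$ is rare.** In the notation of Lemma 2, let $\psi(x)=\epsilon$. Then $x>0$ and $Q(A)=\bar\Phi(x)$. Convexity and $\psi(0)\le0$ give $\psi(z)-\epsilon\ge(z-x)\epsilon/x$ for $z\ge x$. Hence, for an absolute constant $c_0>0$,
$$\delta=\int_x^\infty(e^\psi-e^\epsilon)\phi\ \ge\ \frac{\epsilon e^\epsilon}x\int_x^\infty(z-x)\phi(z)\,dz\ \ge\ \frac{c_0\,\epsilon}{x(1+x)}\,e^\epsilon Q(A).$$
Either $e^\epsilon Q(A)\le\delta$, or $x^2/2\le\epsilon+\Lambda$. In both cases,
$$P(A)=\delta+e^\epsilon Q(A)=O(\delta\Lambda^2).$$
Since $P(A)=\mathbb E\,\Phi(u_N)$, it follows that
$$\Phi(u_j)\Pr[N\ge j]=O(\delta\Lambda^2)\quad\text{uniformly in }j.\tag{8}$$
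In particular, $\Pr[N\ge J]=O(\delta\Lambda^2)$. On the other hand, $\Pr[N\ge1]\ge1-e^{-qT}\ge\delta\Lambda^3/2$. So $J\ge2$, and (F3) gives $J>qT$. Put $\lambda=\Lambda/J$.

**Step 3: Decay of the weights.** For $1\le i\le T-1$, put
$$r_i=\ln\frac{b_{i-1}}{b_i}=\ln\frac{i(1-q)}{(T-i)q}.$$
This increases with $i$. We claim that
$$\Pr[N\ge i]\le e^{-\Lambda/2}\quad\Longrightarrow\quad r_i\ge\tfrac15\max\big\{\Lambda/i,\ \sqrt{\Lambda/i}\big\}.\tag{9}$$
Indeed, tilting the law of $N$ by $e^{r_iN}$ gives $\mathrm{Bin}(T,i/T)$. By (F3), this law puts mass at least $1/2$ on $\{N\ge i\}$. So $r_i>0$, and its relative entropy from the law of $N$ is at least $\Lambda/4-\ln2\ge\Lambda/5$.

That relative entropy equals $\int_0^{r_i}\theta M'(\theta)\,d\theta$, where $M(\theta)$ is the mean under the tilt $e^{\theta N}$. Here $M'$ is the variance, and $0\le M'\le M\le i$. The integral is therefore at most $i\min\{r_i,\,r_i^2/2\}$, which proves (9).

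**Step 4: The two parts of (7).** By (9), $b_j\le b_{J-1}$ for $j\ge J-1$. For these $j$, we have both
$$-d_j\le\Phi(u_{j+1})-\Phi(u_j)\qquad\text{and}\qquad-d_j\le\frac a{\sqrt J}\big(\phi(\max\{u_j,0\})-\phi(u_{j+1})\big).$$
Both bounds telescope, so
$$\sum_{j\ge J-1}b_jd_j\ge-b_{J-1}\min\{1,\,a/\sqrt J\}.\tag{10}$$

For the other terms, suppose that $t\ge1$ and $i<m\le J-1$ satisfy $u_i\le-t-1$ and $u_m\ge-t$. Let $\ell_j$ be the length of $[u_j,u_{j+1}]\cap[-t-1,-t]$, so that $\sum_{j=i}^{m-1}\ell_j=1$. For $j\le J-2$,
$$d_j=\int_{u_j}^{u_{j+1}}(v-u_j)\,|v|\,\phi(v)\,dv\ge\tfrac12\phi(t+1)\,\ell_j^2.$$
The Cauchy–Schwarz inequality now gives
$$\sum_{j\le J-2}b_jd_j\ge\frac{\phi(t+1)}{2\sum_{j=i}^{m-1}1/b_j}.\tag{11}$$

To bound $u_m$ from below, we replace $J-m$ participations by an extra shift $\tau$ of the remaining ones. Since $\gamma(a\mathbf 1_J)>1/2$ and $\Phi^{-1}(1/4)>-1$, (F2) gives
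$$\Pr\big[S(Z+(a+\tau)\mathbf 1_m)\ge S(Z+a\mathbf 1_J)\big]\ge\tfrac34\quad\Longrightarrow\quad u_m\ge-1-\tau\sqrt m.\tag{12}$$

Write $x_i=\beta+aZ_i$. By (2), a round $i$ with participation contributes $\ln(1-q)+\zeta(x_i)$ to $S$. Every other round contributes at least $\ln(1-q)$. We now distinguish three cases.

**Case-I ($J$ constant).** Here $\lambda\to\infty$. With $q_0=\min\{q,1/(2T)\}$,
$$\Pr[N\ge J]\ge\Pr[\mathrm{Bin}(T,q_0)=J]\ge\tfrac12(q_0T/J)^J.$$
So (8) gives $qT\le e^{-(1-o(1))\lambda}$. Consequently,
$$T\ln(1-q)\to0,\qquad\min_jr_j\ge(1-o(1))\lambda,\qquad\frac{a^2}2-\beta\ge(1-o(1))\lambda.\tag{13}$$

We claim that
$$u_{J-1}\ge-\frac ba-O(1),\qquad\text{where }b=\min\{\beta_+,\,\epsilon/J\}\le\kappa\lambda.\tag{14}$$
If $a\le1$, this follows from (6). So let $a>1$.

*Suppose $\beta\ge\epsilon/J$.* Since $S(Z+a\mathbf 1_{J-1})\ge\sum_{i<J}x_i-1$, we obtain
$$u_{J-1}\ge\frac{(J-1)\beta-\epsilon-1}{a\sqrt{J-1}}\ge-\frac{\epsilon/J+1}a.$$

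*Suppose $\beta<\epsilon/J$.* Choose a constant $C$ with $\Pr[\max_{i\le J}|Z_i|\le C]\ge3/4$, and put $x=\beta+aC$. We have $\zeta(x)/\zeta'(x)\le1+\zeta(x)\le2+x_+$. Convexity of $\zeta$ therefore gives
$$(J-1)\,\zeta\Big(x+\frac{2+x_+}{J-1}\Big)\ge J\zeta(x).$$
Thus (12) applies with $m=J-1$ and $\tau=2C+(2+x_+)/(a(J-1))$. It gives $u_{J-1}\ge-\beta_+/a-O(1)$. This proves (14).

If $b>0$, then $a^2/2\ge b+(1-o(1))\lambda$ by (13). So in all cases,
$$\frac{b^2}{2a^2}\le\frac{b^2}{4\big(b+(1-o(1))\lambda\big)}\le(\vartheta+o(1))\lambda,\qquad\vartheta=\frac{\kappa^2}{4(\kappa+1)}.$$
The hypothesis $\kappa<2+2\sqrt2$ says exactly that $\vartheta<1$.

We can thus choose $t\ge1$ with $u_{J-1}\ge-t$ and $t^2/2\le(\vartheta+o(1))\lambda$. By (8) with $j=0$, we have $u_0\le-(1-o(1))\sqrt{2\Lambda}\le-t-1$. Apply (11) with $i=0$ and $m=J-1$, and use (13):
$$\sum_{j\le J-2}b_jd_j\ge\frac{\phi(t+1)\,b_{J-2}}{2J}\ge b_{J-1}\,e^{(1-\vartheta-o(1))\lambda}>b_{J-1}.$$
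With (7) and (10), this gives $D>0$, a contradiction.

**Bounds for $J\to\infty$.** Since $u_{J-1}\le0$, the closed convex set $A^c-a\mathbf 1_{J-1}$ has Gaussian measure at least $1/2$. It therefore contains the origin, which means that $S(a\mathbf 1_{J-1})\le\epsilon$.

- If $q>3/4$, then $T<4J/3$. Concavity of the logarithm gives $h(s)\ge q(as-a^2/2)$. So $\epsilon\ge\frac12qa^2(2J-2-T)$, and hence $a^2=O(\lambda)$.
- If $q\le3/4$, then $T\ln(1-q)\ge-2qT\ge-2J$. So $(J-1)\zeta(\beta)\le\epsilon+2J$, and hence $\beta_+=O(1+\lambda)$.

**Case-II ($J\to\infty$ and $a\le\Lambda$).** Put $n=\lceil\sqrt J\rceil$ and $m=J-n$. We claim that
$$u_m\ge-t\quad\text{for some }t\text{ with }1\le t=O(\sqrt{1+\lambda}).\tag{15}$$
By (6), $u_m\ge-2a$. This proves (15) if $q>3/4$ or $a\le\sqrt{1+\lambda}$. Assume that neither holds, and set
$$W=\sum_{i\le m}\zeta(x_i),\qquad W'=\sum_{m<i\le J}\zeta(x_i),\qquad V=\sum_{i\le m}\zeta'(x_i).$$
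Exchangeability gives $\mathbb E[W'/(W+W')]=n/J$. By Markov's inequality, $W'\le16nW/J$ with probability at least $7/8$, once $8n/J\le1/2$.

Next, $\zeta(x)\le x_++2\zeta'(x)$ for all $x$, and $\zeta'(x)\ge1/2$ for $x>0$. Also $\mathbb E[x_i\mid x_i>0]\le\beta_++a$. Condition on the signs of $x_1,\dots,x_m$ and apply Markov's inequality to $\sum_{i\le m}(x_i)_+$. With probability at least $7/8$, this gives
$$W\le(16\beta_++16a+2)V.$$

When both events hold, we have $W'\le a\tau V$ for
$$\tau=\frac{16n}{Ja}\,(16\beta_++16a+2).$$
By convexity, shifting the first $m$ coordinates by $\tau$ raises $S$ by at least $a\tau V$. Removing the other $n$ participations lowers it by at most $W'$. So (12) gives $u_m\ge-O(1+\beta_+/a)$, which proves (15).

Let $I=\min\{j:u_j>-t-1\}$, so that $I\le m$. Since $t^2=o(\Lambda)$, (8) gives $\Pr[N\ge I]\le e^{-\Lambda/2}$. Thus $I\ge1$, and (9) yields
$$r_j\ge r:=\tfrac15\max\{\lambda,\sqrt\lambda\}\qquad\text{for }j\ge I.$$
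Summing a geometric series in (11), with $i=I-1$, we obtain
$$\sum_{j\le J-2}b_jd_j\ge\tfrac12\,\phi(t+1)\,e^{nr}(1-e^{-r})\,b_{J-1}.$$
Here $nr\ge\frac15\max\{\sqrt J\lambda,\sqrt\Lambda\}$, so $(t+1)^2=o(nr)$. Also $1-e^{-r}\ge1/\sqrt J$ eventually. The right side is therefore at least
$$b_{J-1}\,e^{\sqrt\Lambda/10}/\sqrt J\ >\ b_{J-1}\,a/\sqrt J.$$
With (7) and (10), this again gives $D>0$.

**Case-III ($J\to\infty$ and $a>\Lambda$).** Here $q\le3/4$, since otherwise $a^2=O(\lambda)$.

Suppose that $\beta\ge-a$. Then the events $\{x_i\ge a\}$ are independent, each with probability at least $\bar\Phi(2)>0.02$. With probability tending to one,
$$S(Z+a\mathbf 1_{J-1})\ge0.01\,Ja-2J>\epsilon.$$
This contradicts $u_{J-1}\le0$. Hence $e^\beta<e^{-\Lambda}\le1/(4\Lambda)$. Condition (5) holds, and Theorem 2 gives $D>0$.

Every case contradicts $D\le0$. ∎

### D. A Counterexample above the Critical Budget

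**Theorem 4 (The constant is optimal).** *Fix $\kappa>2+2\sqrt2$, $T\ge2$ and $\eta\in(0,1)$. Let $\epsilon=\kappa\Lambda$ and $q_\pm=(1\pm\eta)\sqrt{\delta/\binom T2}$. Then*
$$\liminf_{\delta\to0}\frac{\nu^*(q_+)}{\nu^*(q_-)}\ge\frac{1-\eta}{1+\eta}\Big(\sqrt2-\frac1{\sqrt{\kappa+1}}\Big).$$
*The right side exceeds $1$ for small $\eta$, so the smaller sample ratio is then strictly better.*

*Proof.* Put $a=\alpha\sqrt\Lambda$ with $\alpha$ fixed. For either ratio,
$$\beta=\tfrac12(\alpha^2-1)\Lambda+O(1),\qquad\Pr[N=2]\sim\Pr[N\ge2]\sim(1\pm\eta)^2\delta.$$

Take $q=q_+$ and $\alpha>\sqrt{\kappa+1}$. Given $N=2$, equation (2) gives
$$S-\epsilon\ge(\alpha^2-1-\kappa)\Lambda+a(Z_i+Z_j)-O(1),$$
where $i,j$ are the two rounds joined. This tends to infinity in probability. Therefore
$$H=\mathbb E_P(1-e^{\epsilon-S})_+\ge(1-o(1))\Pr[N=2]>\delta.$$
Thus $a(q_+)\le(\sqrt{\kappa+1}+o(1))\sqrt\Lambda$.

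Now take $q=q_-$ and $1<\alpha<\sqrt{2\kappa+2}-1$. Given $N=0$, the event $A$ has probability $Q(A)\le e^{-\epsilon}=o(\delta)$.

Given $N=1$, use $\zeta(x)\le x_++\ln2$. The event $A$ requires the argument of $\zeta$ to exceed $\epsilon-T\ln2$ in the round joined, or to be positive in another round. Its probability is therefore at most
$$\bar\Phi\Big(\frac{2\kappa+1-\alpha^2}{2\alpha}\sqrt\Lambda-o(1)\Big)+T\,\bar\Phi\Big(\frac{\alpha^2+1}{2\alpha}\sqrt\Lambda-o(1)\Big).$$
Both fractions exceed $1$, so this is $o(\sqrt\delta)$. Since $\Pr[N=1]=O(\sqrt\delta)$,
$$H\le P(A)\le\Pr[N\ge2]+o(\delta)<\delta.$$
Thus $a(q_-)\ge(\sqrt{2\kappa+2}-1-o(1))\sqrt\Lambda$. The claim follows from $\nu^*(q)=c/(Kq\,a(q))$. ∎

**Remark 2.** At $q_-$, the event of joining two rounds is rare enough to be absorbed by $\delta$. At $q_+$, the noise must hide it. As $\kappa\to\infty$ and $\eta\to0$, the bound on the resulting increase in noise variance tends to a factor of two.

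## V. Demonstration of Parameter Design

The numbers in this section are evaluations of the formulas above.

For $(\epsilon,\delta)=(1,10^{-5})$, we have $\mu\approx0.268$ and $q^*\approx1.7\times10^{-4}$. So no scheme that samples more than about $0.017\%$ of the clients per round can improve on full participation, for any $T$.

For $\epsilon\ge1$, condition (5) reads $q\le1/(1+4e^{a^2/2})$. Table II lists this range.

**Table II: Ratios covered by Theorem 2, for all $T$ and $\delta$**

| Noise multiplier $1/a$ | 0.5 | 0.7 | 1 | 2 |
|---|---|---|---|---|
| $q$ up to | 0.032 | 0.082 | 0.131 | 0.180 |

For example, the configurations $(q,1/a)=(0.01,\,0.5)$, $(0.02,\,1)$ and $(0.1,\,5)$ have the same $\sigma^2/q$. The objectives of [1] do not distinguish them. By Theorem 2, each has strictly smaller $H$ than the one before it, for every $T$ and every $\epsilon\ge1$.

Within the ranges of Theorems 2 and 3, a designer can still skip the search over $q$, as [1] recommends. The ratio should be set to the largest available value.

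## VI. Conclusion and Discussion

Exact accounting breaks the tie among sample ratios on the surface $k\sigma^2T=qK$. Above the threshold $q^*$, no participation scheme improves on the front of full participation. For Poisson sampling, the ordering of ratios holds for every number of rounds up to the critical budget $(2+2\sqrt2)\ln(1/\delta)$, and it fails beyond that budget.

These results concern Gaussian noise, the adjacency of Section III and the utility objective of [1]. Theorem 3 does not give an explicit $\delta_0$, and it leaves the boundary value $\kappa=2+2\sqrt2$ open. The lower bound in Theorem 1(a) also covers cohorts of fixed size, because the necessity part of Lemma 1 does not use independence between clients. We have not proved monotonicity for such cohorts or for replace-one adjacency.
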